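\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Classes with Finite VC Dimension:\\
The Leading Constant in Approximation and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of VC dimension $d$ can approximate a random classifier on $m$ points
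only slightly better than a single function does. The gain is at most of order
$\sqrt{d/m}$, and the same rate governs learning from data. We determine the
leading constants in both problems to within six percent, when the VC dimension
and the number of points per dimension are large. Our main result is a
construction of classes whose Rademacher complexity is at least
$(2\sqrt2-o(1))\sqrt{d/m}$ and for which every learning algorithm needs
$(2-o(1))d/\eps^2$ examples to reach expected excess error $\eps$. We complement
it by showing that these two constants cannot exceed $2.995$ and $2.25$,
respectively. Consequently, the largest possible gain in the squared normalized
approximation error lies between $5.65\sqrt{d/m}$ and $5.99\sqrt{d/m}$.
\end{abstract}

\section{Introduction}

A bound on the Vapnik-Chervonenkis (VC) dimension of a network helps it to
learn and restricts what it can approximate. K\r{u}rkov\'a and Sanguineti
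\cite{KS} studied these two effects together. They considered a classifier $f$
on $m$ points, drawn from a product distribution, and a class $\cH$ of
input-output functions with growth function $\Pi_\cH$. Let $\mu_\cH$ be the least
mean error achieved by one fixed element of $\cH$. They bounded by
$\Pi_\cH(m)e^{-m\lambda^2/8}$ the probability that the squared normalized
distance of $f$ from the whole class falls below $\mu_\cH-\lambda$, and they gave
a parallel bound for empirical errors. For VC dimension $d$, this leaves room for
a gain $\lambda$ of order $\sqrt{d\ln(m/d)/m}$. We ask how far such bounds can be
improved.

The optimal order is classical. Chaining \cite{Du}, combined with Haussler's
packing bound \cite{Ha}, removes the logarithm (see also \cite{Ta}), and simple
examples attain the rate $\sqrt{d/m}$. What remains is the constant. We normalize
it as the largest asymptotic value $\kappa$ of the Rademacher complexity divided
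by $\sqrt{d/m}$. All labelings of $d$ equal clusters give
$\kappa\ge\sqrt{2/\pi}\approx0.80$, and $2^d$ random functions give
$\kappa\ge\sqrt{2\ln2}\approx1.18$. The usual chaining estimates are larger by an
order of magnitude. For learning from $n$ examples, Kontorovich and Pinelis
\cite{KP} found the asymptotic minimax excess error
$0.16997\ldots\sqrt{d/n}$ of the \emph{easiest} class of VC dimension $d$. They
judged the constant for the \emph{hardest} class to be out of reach of the
available methods.

In this paper, we prove that
\[
2.828\ldots=2\sqrt2\ \le\ \kappa\ \le\
\sqrt{8/\ln2}\,\ln(1+\sqrt2)=2.994\ldots
\]
The largest gain in approximation is asymptotic to $2\kappa\sqrt{d/m}$. The
minimax excess error of the hardest class lies asymptotically between
$1.414\sqrt{d/n}$ and $1.498\sqrt{d/n}$. In terms of sample size, the lower bound
is about $69$ times the one that follows from \cite{KP}. We do not determine the
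exact constants.

The main contribution is the construction behind the lower bounds. It rests on
a way of uniting exponentially many classes with almost no increase in VC
dimension. Each class is frozen to the value $1$ on its own random set of points.
On any set of slightly more than $d$ points, a labeling that is nearly all $-1$
then rules out all but a bounded number of the classes. Each class is also a
product of many small factors, so each survivor can be ruled out by changing a
bounded number of labels. We iterate this operation. The result has a hierarchy
of levels reminiscent of Derrida's generalized random energy model \cite{De}.
The random sets are analyzed by two standard arguments, random coding for list
decoding \cite{El} and soft covering \cite{Wy,HV}.

The upper bound shows how little room the construction leaves. It passes from
Gaussian width to mutual information in a Gaussian channel, and from there to the
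growth function. Comparisons of the first kind have been developed recently in
\cite{Li,PZ,Za,IE,IM}. We need a version with factor one, and we include a proof.
It uses Vitale's form of the Wills functional \cite{Vi} and a convex comparison
related to Harg\'e's inequality \cite{Hg}. The second passage uses the fact that
the erasure channel is more capable, in the sense of \cite{KM}, than other
symmetric binary channels of equal capacity (see \cite{GNSW}).

Section~\ref{sec:prel} fixes notation and defines the extremal problems.
Section~\ref{sec:gauss} reduces them to questions about Gaussian vectors.
Section~\ref{sec:constr} contains the construction. Section~\ref{sec:upper} proves
the upper bound and collects the consequences for networks.
Section~\ref{sec:disc} discusses the results and what they leave open.

\section{Preliminaries}
\label{sec:prel}

For a set $X$ of $m$ points, $\cB(X)=\{-1,1\}^X$ denotes the set of binary
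classifiers, viewed as vectors in $\bR^m$. We write $\|\cdot\|$ for the Euclidean
norm and $f^\circ=f/\sqrt m$. A \emph{class} is a nonempty subset $\cH$ of
$\cB(X)$. It \emph{shatters} $S\subseteq X$ if it realizes every labeling of $S$,
and its \emph{VC dimension} $d_V(\cH)$ is the largest size of a shattered set.
The \emph{growth function} $\Pi_\cH(k)$ is the largest number of labelings
realized on $k$ points. Throughout, the integer $d\ge1$ is an upper bound on the
VC dimension. By the Sauer-Shelah lemma \cite{Sa,Sh},
\begin{equation}
\Pi_\cH(k)\le\sum_{i\le d}\binom ki\le u^{-d}(1+u)^k
\qquad(0<u\le1).
\label{eq:sauer}
\end{equation}
In particular, $\ln|\cH|\le d\ln(em/d)$ when $m\ge d$.

Following \cite{KS}, let $f$ be drawn from a product distribution on $\cB(X)$,
called the \emph{prior}, and put
\[
\mu_h=\E\|f^\circ-h^\circ\|^2,\qquad
\mu_\cH=\min_{h\in\cH}\mu_h,\qquad
\|f^\circ-\cH^\circ\|=\min_{h\in\cH}\|f^\circ-h^\circ\|.
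\]
For a distribution $\cP$ on $X\times\{-1,1\}$, let $\cE(h)=\cP[h(x)\ne y]$. Let
$\cE_n(h)$ be the fraction of errors of $h$ on $n$ independent examples. We study
the largest \emph{approximation gain}, \emph{uniform deviation} and \emph{minimax
excess error},
\begin{align*}
A(m,d)&=\sup_{\cH}\ \sup_{\text{prior}}\
 \bigl(\mu_\cH-\E\|f^\circ-\cH^\circ\|^2\bigr),\\
U(n,d)&=\sup_{\cH}\ \sup_{\cP}\
 \E\max_{h\in\cH}\bigl(\cE(h)-\cE_n(h)\bigr),\\
R(n,d)&=\sup_{\cH}\ \inf_{\hat h}\ \sup_{\cP}\
 \bigl(\E\cE(\hat h)-\min_{h\in\cH}\cE(h)\bigr).
\end{align*}
Here $\cH$ ranges over the classes with $d_V(\cH)\le d$, on $m$ points in the
first line and on any finite domain in the other two. The \emph{learner} $\hat h$
is any, possibly randomized, map from samples of size $n$ to $\cB(X)$.
Minimizing $\cE_n$ over $\cH$ shows that $R(n,d)\le U(n,d)$.

The letter $Z$ always denotes a standard Gaussian vector, independent of all
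other variables. The \emph{Gaussian width} of $\cH$ is
$w(\cH)=\E\max_{h\in\cH}\ip Zh$. We define
\[
\kappa=\sup\Bigl\{\frac{w(\cH)}{\sqrt{md}}\ :\ m,d\ge1,\
\cH\subseteq\{-1,1\}^m,\ d_V(\cH)\le d\Bigr\}.
\]
This number is finite by Theorem~\ref{th:upper}, whose proof does not use
Sections~\ref{sec:gauss} and~\ref{sec:constr}.

A \emph{signal} is a random vector $v\in\bR^m$ with finitely many values. Its
\emph{strength} with respect to $\cH$ and its \emph{visibility} are
\begin{equation}
a(\cH,v)=\E\max_{h\in\cH}\ip vh,\qquad
D(v)=\KL(v+Z\,\|\,Z)=\tfrac12\E\|v\|^2-I(v;v+Z).
\label{eq:D}
\end{equation}
Here $\KL$ is the relative entropy of the two laws and $I$ is mutual information,
both in natural units. The formula of Guo, Shamai and Verd\'u
\cite[Theorem 2]{GSV} can be written as
\begin{equation}
D(v)=\frac12\int_0^1J(s)\dd s,\qquad
J(s)=\E\bigl\|\E[v\mid\sqrt s\,v+Z]\bigr\|^2.
\label{eq:immse}
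\end{equation}
The function $J$ is nondecreasing, since a noisier observation can be simulated
from a less noisy one.

We use two operations on a class and a signal.
\begin{itemize}
\item The \emph{power} $\cH^M$ consists of all choices of one function from $\cH$
on each of $M$ disjoint copies of $X$. The signal is replaced by $M$ independent
copies. This multiplies each of $m$, $d_V$, $w$, $a$ and $D$ by $M$.
\item The \emph{$r$-fold repetition} replaces each point $x$ by $r$ points, at
which $h$ has the value $h(x)$ and the signal has the value $v(x)/\sqrt r$. This
multiplies $m$ by $r$, multiplies $w$ and $a$ by $\sqrt r$, and preserves $d_V$
and $D$.
\end{itemize}

\section{Gaussian framework for approximation and learning}
\label{sec:gauss}

We first show that approximation errors and empirical errors are governed by the
same constant. The tool is Lindeberg's replacement argument for a smoothed
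maximum, as in \cite{Ch}. Below, $C$ denotes absolute constants.

\begin{proposition}
\label{pr:lind}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $[-2,2]^N$, and
let $\zeta_1,\dots,\zeta_n$ be independent centered Gaussian vectors with the same
covariances. If $\ell>0$ and $\ln N\le\ell\le n$, then
\[
\Bigl|\E\max_k\sum_i\xi_{ik}-\E\max_k\sum_i\zeta_{ik}\Bigr|
\le Cn^{1/3}\ell^{2/3}.
\]
\end{proposition}

\begin{proof}
Put $\beta=(\ell/n)^{1/3}\le1$ and $F(u)=\beta^{-1}\ln\sum_ke^{\beta u_k}$, so that
$0\le F(u)-\max_ku_k\le\ell/\beta$. Fix $u,z\in\bR^N$. Let $p_k(s)$ be the
probabilities proportional to $e^{\beta(u_k+sz_k)}$, and let
$\bar z=\sum_kp_k(0)z_k$. By Jensen's inequality,
$p_k(s)\le p_k(0)e^{|z_k-\bar z|}$ for $0\le s\le1$. The third derivative of
$s\mapsto F(u+sz)$ is $\beta^2$ times the third central moment of $(z_k)$ under
$p(s)$. So on $[0,1]$ its absolute value is at most
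\[
8\beta^2\sum_kp_k(0)\,|z_k|^3e^{|z_k-\bar z|}.
\]
For $z=\xi_i$ or $z=\zeta_i$, this has expectation at most $C\beta^2$. In the
Gaussian case this follows from the Cauchy-Schwarz inequality, since $z_k$ and
$z_k-\bar z$ have variance at most $16$. Now replace the $\xi_i$ by the $\zeta_i$
one at a time. The Taylor terms of order at most two have equal expectations, so
$\E F$ changes by at most $Cn\beta^2$ in total.
\end{proof}

\begin{theorem}
\label{th:limit}
As $m/d\to\infty$ and $n/d\to\infty$, uniformly in $d$,
\[
A(m,d)\le(2\kappa+o(1))\sqrt{d/m},\qquad
U(n,d)\le(\kappa/2+o(1))\sqrt{d/n}.
\]
If also $d\to\infty$, then both relations hold with equality.
\end{theorem}

\begin{proof}
Since $\|f^\circ-h^\circ\|^2=\mu_h-\frac2m\ip{f-\E f}h$, we have
\begin{equation}
\mu_\cH-\E\|f^\circ-\cH^\circ\|^2\le\frac2m\E\max_{h\in\cH}\ip{f-\E f}h,
\label{eq:gain}
\end{equation}
with equality for the uniform prior. We apply Proposition~\ref{pr:lind} with
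$\ell=d\ln(em/d)$. It replaces the coordinates of $f-\E f$ by independent Gaussian
variables of variance at most one, and changes the expected maximum by
$o(\sqrt{md})$. By Jensen's inequality, adding independent centered noise cannot
decrease an expected maximum. So the Gaussian expected maximum is at most
$w(\cH)\le\kappa\sqrt{md}$. This bounds $A$.

For an example $z=(x,y)$ put $g_h(z)=yh(x)$. Then
\[
\cE(h)-\cE_n(h)=\frac1{2n}\sum_{j=1}^n\bigl(g_h(z_j)-\E g_h\bigr).
\]
Let $K=\lceil n/d\rceil$. Draw independent examples $z_{jk}$, $j\le n$, $k\le K$,
and independent uniform indices $k_j\le K$. Put
\[
z_j=z_{jk_j},\qquad \xi_j(h)=g_h(z_j)-\bar g_j(h),\qquad
\bar g_j(h)=\frac1K\sum_kg_h(z_{jk}).
\]
Given all the pairs $(k_j,z_j)$, the mean of $\xi_j(h)$ is
$(1-1/K)(g_h(z_j)-\E g_h)$. By Jensen's inequality, it suffices to prove that
$\E\max_h\sum_j\xi_j(h)\le(\kappa+o(1))\sqrt{nd}$.

Condition on the array $(z_{jk})$. The vectors $(g_h(z_{jk}))_{j,k}$ form a class
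$\cG$ on $nK$ points with $d_V(\cG)\le d$. The $\xi_j$ are independent centered
vectors indexed by $\cG$. Proposition~\ref{pr:lind} with $\ell=d\ln(enK/d)$
replaces them by Gaussian vectors $\zeta_j$ at a cost $o(\sqrt{nd})$. Add to
$\zeta_j$ an independent standard Gaussian multiple of $\bar g_j$. The result has
the covariance of $h\mapsto K^{-1/2}\sum_kZ_{jk}g_h(z_{jk})$. Hence
$\E\max_h\sum_j\zeta_j(h)\le w(\cG)/\sqrt K\le\kappa\sqrt{nd}$. This bounds $U$.

For the lower bounds, fix a class $\cG$ on $m_0$ points with $d_V(\cG)\le d_0$,
and let $c=w(\cG)/\sqrt{m_0d_0}$. Put $M=\lfloor d/d_0\rfloor$. Then
$d_V(\cG^M)\le d$ and $\ln|\cG^M|\le m_0d$.

For $A$, repeat each point of the domain of $\cG^M$ exactly
$\lfloor m/(Mm_0)\rfloor$ times, and give all functions the value $1$ on the
remaining points. The width of this class is $(c+o(1))\sqrt{md}$. Now apply
Proposition~\ref{pr:lind} and the equality case of \eqref{eq:gain}.

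For $U$, take $\cG^M$ and the uniform distribution $\cP$. The Gaussian counterpart
of $\sum_jg_h(z_j)$ is $\sqrt{n/(Mm_0)}\,\ip Zh$. Its expected maximum is
$(c+o(1))\sqrt{nd}$, and Proposition~\ref{pr:lind} applies again. In both cases
$c$ can be arbitrarily close to $\kappa$.
\end{proof}

A large width alone does not show that every learner fails. For that we need a
strong signal that is almost invisible. We call a number $c\ge0$
\emph{attainable} if for every $\eps>0$ there are $m,d\ge1$, a class $\cH$ on $m$
points and a signal $v$ such that
\[
d_V(\cH)\le d,\qquad a(\cH,v)\ge(c-\eps)\sqrt{md},\qquad D(v)\le\eps d.
\]
Zero is attainable, and the set of attainable numbers is closed.

\begin{proposition}
\label{pr:learn}
If $c$ is attainable, then $R(n,d)\ge(c/2-o(1))\sqrt{d/n}$ as $d\to\infty$ and
$n/d\to\infty$. In particular, $\kappa\ge c$.
\end{proposition}

\begin{proof}
Fix $0<\eps<1$. Choose a class $\cG$ on $m_0$ points and a signal $v$ with
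$d_V(\cG)\le d_0$, $a(\cG,v)\ge(c-\eps)\sqrt{m_0d_0}$ and $D(v)\le\eps^3d_0$. By
\eqref{eq:immse} and monotonicity, $J(1-\eps)\le2\eps^2d_0$. So the signal
$u=\sqrt{1-\eps}\,v$ satisfies
\[
b:=\E\bigl\|\E[u\mid u+Z]\bigr\|_1\le\eps\sqrt{2m_0d_0}.
\]

Let $M=\lfloor d/d_0\rfloor$, $m=Mm_0$ and $r=\lceil(1+\eps)n/m\rceil$, so that
$r\to\infty$. We take the class $\cG^M$ and choose $\cP$ at random. Draw
independent copies $u^1,\dots,u^M$ of $u$. Let $x$ be uniform, and let the label
of a point $x$ in the $i$-th copy of the domain have mean $u^i(x)/\sqrt r$. This
is possible for large $r$. If $h^i$ denotes the restriction of $h$ to the $i$-th
copy, then
\[
\cE(h)=\frac12-\frac1{2m\sqrt r}\sum_i\ip{u^i}{h^i}.
\]
Hence the average excess error of any learner is at least
\begin{equation}
\frac1{2m\sqrt r}\sum_{i=1}^M
\Bigl(a(\cG,u)-\E\bigl\|\E[u^i\mid\text{sample}]\bigr\|_1\Bigr).
\label{eq:bayes}
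\end{equation}

The sampled points are independent of the signals, and the posterior law of $u^i$
depends only on the examples in the $i$-th copy. By Chebyshev's inequality, with
probability $1-o(1)$ each of the $m_0$ points of this copy is sampled at most $r$
times. Additional labels cannot decrease the expected norm of the posterior mean.
As $u$ is bounded, the last expectation in \eqref{eq:bayes} is at most
$b_r+o(1)$, where $b_r$ is its value with exactly $r$ labels at each point.

Let $y_{xk}$ be independent uniform signs, and let $t$ range over the values of
$u$. Then
\[
b_r=\E\Bigl\|\sum_t\Prob[u=t]\,\rho_t\,t\Bigr\|_1,\qquad
\rho_t=\prod_{x}\prod_{k=1}^r\Bigl(1+\frac{t(x)y_{xk}}{\sqrt r}\Bigr).
\]
By the central limit theorem, the $\rho_t$ converge jointly in distribution to
$e^{\ip tZ-\|t\|^2/2}$. They are uniformly integrable, since
$\E\rho_t^2\le e^{\|t\|^2}$. Thus $b_r\to b$, and \eqref{eq:bayes} is at least
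\[
\frac{\sqrt{1-\eps}\,(c-\eps)-\sqrt2\,\eps-o(1)}{2\sqrt{1+\eps}}\,\sqrt{\frac dn}.
\]
Since $\eps$ is arbitrary, the first claim follows. The second follows from
$R\le U$ and Theorem~\ref{th:limit}.
\end{proof}

\section{Classes that approximate well and are hard to learn}
\label{sec:constr}

We now construct strong and almost invisible signals. The following criterion
controls the VC dimension of a union. It places no restriction on the number $N$
of classes.

\begin{proposition}
\label{pr:union}
Let $d,d_0,L$ be positive integers, let $j=L(d_0+1)$, and let $S$ be a set of
$d+j$ points. Suppose that classes $\cH_1,\dots,\cH_N$ satisfy the following
conditions.
\begin{itemize}
\item[(a)] For every $l$, each subset of $S$ with more than $d$ points contains a
set of at most $d_0+1$ points that is not shattered by $\cH_l$.
\item[(b)] For all but at most $L$ indices $l$, there are more than $j$ points of
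$S$ at which every function in $\cH_l$ equals $1$.
\end{itemize}
Then $\bigcup_l\cH_l$ does not shatter $S$.
\end{proposition}

\begin{proof}
Go through the exceptional indices in (b) one at a time. For each such $l$, choose
a set $T_l\subseteq S$ of at most $d_0+1$ points that is disjoint from the
previous sets and is not shattered by $\cH_l$. This is possible by (a), because at
least $d+j-(L-1)(d_0+1)>d$ points are still unused.

Label each $T_l$ by a pattern that $\cH_l$ does not realize, and label the rest of
$S$ by $-1$. No exceptional class realizes this labeling. It has at most $j$
labels equal to $1$, so by (b) no other class realizes it either.
\end{proof}

Next we choose the sets on which the classes will be frozen. They must be few
enough for condition (b), and numerous enough to hide which one has been selected.
Fix integers $q\ge2$ and $b,d_0\ge1$, and put
\[
L=2q^3b,\qquad j=L(d_0+1).
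\]
For a large integer $M$, put
\[
B=bM,\qquad d=d_0M,\qquad N=\lceil e^{d/q}\rceil,\qquad
\theta=\sqrt{\frac{2d}{(q-1)B}}.
\]
Let $\cC$ be an array of \emph{cells} with $B$ rows and $q$ columns. A
\emph{transversal} is a set $P\subset\cC$ that has one cell in each row. We
associate with it the vector
$s_P=\theta(\mathbf 1_P-\frac1q\mathbf 1_\cC)\in\bR^\cC$. Then
\begin{equation}
\|s_P\|^2=\frac{2d}q,\qquad
\sum_{i\in P}s_P(i)=\frac{\sqrt{2(q-1)Bd}}q,\qquad
\ip{s_P}{s_{P'}}=\theta^2\Bigl(|P\cap P'|-\frac Bq\Bigr).
\label{eq:sP}
\end{equation}

\begin{proposition}
\label{pr:trans}
For all sufficiently large $M$, there are transversals $P_1,\dots,P_N$ such that
\begin{itemize}
\item[(i)] for every set $S$ of $d+j$ cells, at most $L$ indices $l$ satisfy
$|P_l\cap S|\le j$;
\item[(ii)] if $l$ is uniform on $\{1,\dots,N\}$, then $D(s_{P_l})\le2dd_0/b$.
\end{itemize}
\end{proposition}

\begin{proof}
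Choose the transversals independently and uniformly.

(i) Consider a set of $d$ cells, of which $k_r$ lie in row $r$. A random
transversal $P$ misses it with probability
\[
\prod_r(1-k_r/q)\le(1-1/q)^d\le e^{-d/q-d/(2q^2)}.
\]
If $|P\cap S|\le j$, then $P$ misses one of the at most $(d+j)^j$ subsets of $S$
of size $d$. We take a union bound over $S$ and over all sets of $L+1$ indices.
Since $N\le2e^{d/q}$ and $Ld/(2q^2)=qbd\ge qB$, the probability that (i) fails is
at most
\[
2^{qB}\Bigl(2(d+j)^je^{-d/(2q^2)}\Bigr)^{L+1}
\le(2/e)^{qB}\bigl(2(d+j)^j\bigr)^{L+1}.
\]
This tends to zero, because $j$ and $L$ do not depend on $M$.

(ii) Write $s_l=s_{P_l}$. The density of $s_l+Z$, with $l$ uniform, relative to
the law of $Z$ is $\frac1N\sum_ke^{\ip{s_k}z-d/q}$. At the point $z=s_1+Z$, it is
at most $e^{\ip{s_1}Z}+W$, where
\[
W=\frac1N\sum_{k\ge2}e^{\ip{s_k}{s_1+Z}-d/q}.
\]
The variable $|P_1\cap P_2|$ is binomial with $B$ trials and mean $B/q$. So
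\eqref{eq:sP} and Hoeffding's lemma give
\[
\E W\le\E e^{\ip{s_1}{s_2}}\le e^{B\theta^4/8}\le e^{dd_0/(2b)}.
\]
By symmetry, the visibility, averaged over the choice of the transversals, is at
most
\[
\E\ln\bigl(e^{\ip{s_1}Z}+W\bigr)\le\E|\ip{s_1}Z|+\ln(1+\E W)
\le\sqrt d+\ln2+\frac{dd_0}{2b}.
\]
For large $M$ this is at most $dd_0/b$. By Markov's inequality, (ii) holds with
probability at least $1/2$. Hence some choice satisfies both (i) and (ii).
\end{proof}

\begin{theorem}
\label{th:constr}
Let $q\ge2$ be an integer and $\sigma=\sqrt{1-1/q}$. If $c$ is attainable, then so
is $\sigma(c+\sqrt2/q)$. Consequently, $2\sqrt2$ is attainable.
\end{theorem}

\begin{proof}
Fix $\eps>0$. Take a class $\cG$ on $m_0$ points with $d_V(\cG)\le d_0$, and a
signal of strength at least $(c-\eps)\sqrt{m_0d_0}$ and visibility at most
$\eps d_0$. Repetition preserves these properties. So we may assume that
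$m_0=(q-1)b$ with $b\ge2d_0/\eps$.

We use the notation and the transversals of Proposition~\ref{pr:trans}. The power
$\cG^M$ has $(q-1)B$ points and a signal $v$ with
\[
a(\cG^M,v)\ge(c-\eps)\sqrt{(q-1)Bd},\qquad D(v)\le\eps d.
\]
For each $l$, fix a bijection between the domain of $\cG^M$ and
$\cC\setminus P_l$. For a vector $g$ on this domain, let $g^l\in\bR^\cC$ be its
image, extended by zero on $P_l$.

\emph{The class.} The new domain $X=\cC\times\{-1,1\}$ has two points in each
cell, so $m=2qB$. For $g\in\cG^M$ define
\[
h_{l,g}(i,\tau)=
\begin{cases}
1,&i\in P_l,\\
\tau\,g^l(i),&i\notin P_l.
\end{cases}
\]
Let $\cH_l=\{h_{l,g}:g\in\cG^M\}$ and $\cH=\bigcup_{l=1}^N\cH_l$.

\emph{The VC dimension.} Let $S\subseteq X$ have $d+j$ points. No function in
$\cH$ equals $-1$ at both points of a cell. So $S$ is not shattered unless its
points lie in distinct cells, which we now assume. Then condition (b) of
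Proposition~\ref{pr:union} follows from Proposition~\ref{pr:trans}(i).

To check condition (a), take more than $d=Md_0$ points of $S$. If one of them lies
in a cell of $P_l$, this single point is not shattered by $\cH_l$. Otherwise,
$d_0+1$ of them correspond to points of the same factor of $\cG^M$. On these
points $\cH_l$ agrees with $\cG$ up to fixed changes of sign, so they are not
shattered. Proposition~\ref{pr:union} now gives $d_V(\cH)<d+j$.

\emph{The signal.} Let $l$ be uniform and independent of $v$, and put
\[
v'(i,\tau)=\frac{s_{P_l}(i)+\tau\,v^l(i)}{\sqrt2}.
\]
Then $\ip{v'}{h_{l,g}}=\sqrt2\,\bigl(\sum_{i\in P_l}s_{P_l}(i)+\ip vg\bigr)$.
Maximizing over $g$ and using \eqref{eq:sP}, we obtain
\begin{equation}
a(\cH,v')\ge\sqrt{2(q-1)Bd}\,\Bigl(\frac{\sqrt2}q+c-\eps\Bigr)
=\sigma\Bigl(c+\frac{\sqrt2}q-\eps\Bigr)\sqrt{md}.
\label{eq:step}
\end{equation}

To estimate the visibility, pass to the normalized sum and difference of the two
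coordinates in each cell. This orthogonal map takes $v'+Z$ to
$(s_{P_l}+Z',\,v^l+Z'')$, where $Z'$ and $Z''$ are independent standard Gaussian
vectors. Given the first component, the law of the second is a mixture of the laws
of $v^k+Z''$, $k=1,\dots,N$. Each of these has relative entropy $D(v)$ with
respect to the law of $Z''$. By the chain rule and the convexity of relative
entropy,
\[
D(v')\le D(s_{P_l})+D(v)\le2\eps d.
\]
As $M\to\infty$, the ratio $(d+j)/d$ tends to one. Together with \eqref{eq:step},
this shows that $\sigma(c+\sqrt2/q)$ is attainable.

\emph{Iteration.} Starting from $c=0$, the iterates converge to the fixed point
\[
\frac{\sqrt2\,\sigma}{q(1-\sigma)}=\sqrt2\,\sigma(1+\sigma).
\]
This number is therefore attainable for every $q$. It tends to $2\sqrt2$ as
$q\to\infty$.
\end{proof}

Each step freezes a fraction $1/q$ of the domain. For large $q$, this loses about
$c/(2q)$ of the normalized strength, while the choice of the frozen set gains
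about $\sqrt2/q$. The two effects balance at $c=2\sqrt2$. Taking a fresh power
before each step restores condition (a), and this is what allows the VC dimension
to be controlled through all the steps.

\section{Bounds for all networks with finite VC dimension}
\label{sec:upper}

We turn to the upper bound on $\kappa$. We begin with a comparison inequality for
log-convex perturbations of the Gaussian law.

\begin{proposition}
\label{pr:convex}
Let $V,\Lambda:\bR^m\to\bR$ be smooth convex functions with bounded first and
second derivatives. If $T$ has density proportional to $e^{V(z)-\|z\|^2/2}$, then
\[
\E\Lambda\bigl(\nabla V(T)+Z\bigr)\le\E\Lambda(T).
\]
\end{proposition}

\begin{proof}
Put $\xi=T-\nabla V(T)$. Integration by parts gives
$\E\ip\xi{\Phi(T)}=\E\operatorname{div}\Phi(T)$ for every bounded smooth vector
field $\Phi$ with bounded derivative. For $0\le\alpha\le\pi/2$, let
\[
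T_\alpha=\cos\alpha\;T+(1-\cos\alpha)\nabla V(T)+\sin\alpha\;Z.
\]
Its derivative in $\alpha$ is $-\sin\alpha\;\xi+\cos\alpha\;Z$. Write
$\Gamma=\nabla^2\Lambda(T_\alpha)$. Integrating by parts in $T$ and in $Z$, we get
\begin{align*}
\E\ip\xi{\nabla\Lambda(T_\alpha)}
 &=\cos\alpha\,\E\tr\Gamma+(1-\cos\alpha)\E\tr\bigl(\Gamma\,\nabla^2V(T)\bigr),\\
\E\ip Z{\nabla\Lambda(T_\alpha)}&=\sin\alpha\,\E\tr\Gamma.
\end{align*}
Both Hessians are positive semidefinite, so
\[
\frac{\mathrm d}{\mathrm d\alpha}\E\Lambda(T_\alpha)
=-\sin\alpha\,(1-\cos\alpha)\,\E\tr\bigl(\Gamma\,\nabla^2V(T)\bigr)\le0.
\]
It remains to compare $\alpha=0$ with $\alpha=\pi/2$.
\end{proof}

The bound in \cite{KS} uses the growth function at the single argument $m$. The
next theorem uses its values at all scales.

\begin{theorem}
\label{th:upper}
Let $\cH$ be a class on $m$ points. Let $\psi$ be a nondecreasing concave function
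on $[0,\infty)$ with $\ln\Pi_\cH(k)\le\psi(k)$ for $k=0,\dots,m$. Then
\begin{equation}
w(\cH)\le\int_0^\infty\psi\Bigl(\frac{mt^2}{2\ln2}\Bigr)\frac{\mathrm dt}{t^2}.
\label{eq:integral}
\end{equation}
Consequently, $\kappa\le\sqrt{8/\ln2}\,\ln(1+\sqrt2)$.
\end{theorem}

\begin{proof}
\emph{From the growth function to information.} We first show that, for every
random element $Y$ of $\cH$ and every $t>0$,
\begin{equation}
I(Y;tY+Z)\le\psi\Bigl(\frac{mt^2}{2\ln2}\Bigr).
\label{eq:cap}
\end{equation}
Put $p=\min\{1,t^2/(2\ln2)\}$. A random sign with mean $\rho$ has entropy
\[
\ln2-\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)}\ge(1-\rho^2)\ln2.
\]
Observing $t$ times this sign in standard Gaussian noise gives information at most
$\frac12\ln(1+t^2(1-\rho^2))\le\frac12t^2(1-\rho^2)$. The information is also at
most the entropy. Hence it is at most $p$ times the entropy. This is exactly the
information given by an observation that reveals the sign with probability $p$ and
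erases it otherwise.

Suppose that each coordinate $Y_i$ is observed independently in one of these two
ways, with outcome $O_i$. Let $O_{-i}$ denote the other outcomes. Then
\[
I(Y;O_1,\dots,O_m)=I(Y;O_{-i})+I(Y_i;O_i\mid O_{-i}).
\]
So replacing one Gaussian observation by an erasure observation cannot decrease
the information. After all $m$ replacements, we see $Y$ on an independent random
set $S$ with $\E|S|=pm$. The information is then at most
$\E\psi(|S|)\le\psi(pm)$, which proves \eqref{eq:cap}.

\emph{From information to width.} Let $\phi(z)=\max_{h\in\cH}\ip zh$ and
$F(t)=\ln\E e^{t\phi(Z)}$. Fix $t>0$, and let $T$ have density $e^{t\phi-F(t)}$
relative to the law of $Z$. Let $Y=\nabla\phi(T)\in\cH$ be the almost surely
unique maximizer. The logarithm of the density of $tY+Z$ relative to the law of
$Z$ is
\[
\Lambda(z)=\ln\E e^{t\ip zY}-mt^2/2.
\]
This function is convex and has bounded first and second derivatives.

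Apply Proposition~\ref{pr:convex} with
$V(z)=\frac t\beta\ln\sum_{h\in\cH}e^{\beta\ip zh}$, and let $\beta\to\infty$.
Then $V\to t\phi$ uniformly, and $\nabla V\to t\nabla\phi$ boundedly and almost
everywhere. Dominated convergence gives
$\E\Lambda(T)\ge\E\Lambda(tY+Z)=D(tY)$. Therefore, by \eqref{eq:D} and
\eqref{eq:cap},
\[
tF'(t)-F(t)=\KL(T\,\|\,Z)=\KL(T\,\|\,tY+Z)+\E\Lambda(T)
\ge\frac{mt^2}2-\psi\Bigl(\frac{mt^2}{2\ln2}\Bigr).
\]
For $G(t)=F(t)/t-mt/2$, this says that $-G'(t)\le t^{-2}\psi(mt^2/(2\ln2))$. We
have $G(0+)=w(\cH)$. Bounding the maximum by the sum gives $G(t)\le t^{-1}\ln|\cH|$.
Integration over $t$ now yields \eqref{eq:integral}.

\emph{The constant.} If $d_V(\cH)\le d$, then by \eqref{eq:sauer} we may take
\[
\psi(s)=\min_{0<u\le1}\bigl(d\ln(1/u)+s\ln(1+u)\bigr).
\]
This function is concave and nondecreasing, and $\psi(0)=0$. Its derivative is
$\ln2$ for $s\le2d$ and $\ln\frac s{s-d}$ for $s>2d$. Substitute
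$t=y\sqrt{2d\ln2/m}$ in \eqref{eq:integral} and integrate by parts. This gives
\[
w(\cH)\le\sqrt{\frac{2md}{\ln2}}
\Bigl(\sqrt2\ln2+\int_{\sqrt2}^\infty\ln\frac{y^2}{y^2-1}\dd y\Bigr).
\]
The integrand has the primitive $y\ln\frac{y^2}{y^2-1}+\ln\frac{y-1}{y+1}$, so the
expression in parentheses equals $2\ln(1+\sqrt2)$.
\end{proof}

We can now collect the consequences for accuracy and learnability.

\begin{theorem}
\label{th:main}
We have $2\sqrt2\le\kappa\le\sqrt{8/\ln2}\,\ln(1+\sqrt2)<2.9943$. As $d$, $m/d$
and $n/d$ tend to infinity,
\begin{gather*}
A(m,d)=(2\kappa+o(1))\sqrt{d/m},\\
(\sqrt2-o(1))\sqrt{d/n}\ \le\ R(n,d)\ \le\ U(n,d)=(\kappa/2+o(1))\sqrt{d/n}.
\end{gather*}
Moreover, there is an absolute constant $K$ such that the following statements
hold for all $m\ge Kd$ and $\lambda>0$.
\begin{itemize}
\item[(i)] For every class $\cH$ on $m$ points with $d_V(\cH)\le d$ and every
product prior,
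\[
\Prob\Bigl[\|f^\circ-\cH^\circ\|^2\ge\mu_\cH-5.99\sqrt{d/m}-\lambda\Bigr]
\ge1-e^{-m\lambda^2/8}.
\]
\item[(ii)] If $d\ge K$, there is a class $\cH$ on $m$ points with
$d_V(\cH)\le d$ such that, for the uniform prior,
\[
\Prob\Bigl[\|f^\circ-\cH^\circ\|^2\le\mu_\cH-5.65\sqrt{d/m}+\lambda\Bigr]
\ge1-e^{-m\lambda^2/8}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds on $\kappa$ and $R$ follow from Theorem~\ref{th:constr} and
Proposition~\ref{pr:learn}. The upper bound on $\kappa$ is
Theorem~\ref{th:upper}, and the asymptotics of $A$ and $U$ are
Theorem~\ref{th:limit}.

Since $5.65<2\kappa<5.99$, Theorem~\ref{th:limit} gives, for a large $K$, the
bounds on the mean of $\|f^\circ-\cH^\circ\|^2$ needed in (i) and (ii). Changing
one value of $f$ changes this quantity by at most $4/m$. By McDiarmid's inequality
\cite{Mc}, it deviates from its mean by more than $\lambda$ in a given direction
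with probability at most $\exp(-2\lambda^2/(m(4/m)^2))=e^{-m\lambda^2/8}$.
\end{proof}

Thus, for large $d$ and small $\eps$, the hardest classes of VC dimension $d$
require between $(2-o(1))d/\eps^2$ and $2.25\,d/\eps^2$ examples to reach expected
excess error $\eps$. The lower bound holds even for learners that may output
functions outside the class. The upper bound is achieved by minimizing the
empirical error.

The upper bounds apply to the input-output functions of any network with binary
output. For example, for ReLU networks with $L$ layers and $W$ parameters one may
take $d=O(LW\ln W)$ \cite{BHLM}. The lower bounds show that an estimate which uses
only the VC dimension of a network cannot improve the constants in these error
bounds by more than six percent.

\section{Discussion}
\label{sec:disc}

The two sides of finite VC dimension described in \cite{KS} are measured by one
number. The constant $\kappa$ gives both the largest benefit that a class can offer
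in approximating random classifiers and the largest deviation of its empirical
errors. The classes of Section~\ref{sec:constr} are nearly extremal in both
respects. They also show that, in the worst case over classes, no learner improves
on minimization of the empirical error by more than six percent in excess error.

Our lower bounds are asymptotic. Every step of the construction takes a large
power of the previous class, so the VC dimensions needed to approach $2\sqrt2$ are
very large. The classes are also specially designed. We do not know whether
standard ReLU architectures with unrestricted weights come as close to the upper
bound.

The exact value of $\kappa$ remains open, as does the question whether $R(n,d)$
and $U(n,d)$ are asymptotically equal. The proof of the upper bound uses the
Sauer-Shelah lemma only on random sets of points, whereas the VC dimension
constrains all sets. We conjecture that $\kappa=2\sqrt2$. By
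Theorem~\ref{th:main}, this would settle both questions and give the sample size
$(2+o(1))d/\eps^2$.

\end{document}
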